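\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,tikz-cd,hyperref}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\fa}{\mathsf{a}}
\newcommand{\fc}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CA}{\textup{(\!(CA)\!)}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rot}{rot}

\newtheorem{theorem}{Theorem}
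\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Mesh-Independent Euclidean GMRES for the Calder\'on-Preconditioned\\ Electric Field Integral Equation on Quasi-Uniformly Meshed Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that standard, unweighted GMRES needs a mesh-independent number of iterations for the electric field integral equation with the multiplicative Calder\'on preconditioner, and that the Euclidean condition number stays bounded. This holds on any Lipschitz polyhedron with connected boundary, at fixed non-resonant wavenumbers, for lowest-order elements on sufficiently fine quasi-uniform meshes. Earlier mesh-independent bounds require GMRES to be weighted by the energy inner product. The result is bi-parametric: the potentials in the preconditioner and in the system may carry mesh-scale errors of fixed relative sizes $\mu$ and $\nu$. All $\mu,\nu<1$ are allowed for real wavenumbers, and $\mu^2+\nu^2<1$ suffices if the preconditioner has an imaginary one. In contrast, errors that are merely small in the energy norm can stall the method for a number of steps of order $\log(1/h)$.
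\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The electric field integral equation (EFIE) is the standard model for time-harmonic scattering by a perfect conductor \cite{BH}. Its Galerkin discretization by Rao-Wilton-Glisson (RWG) elements gives a dense, indefinite system $\bA\bu=\bb$, whose conditioning deteriorates as the mesh-size $h$ decreases. The usual remedy is \emph{Calder\'on preconditioning} \cite{CN,Andriulli}. One assembles a second EFIE matrix $\bC$ with Buffa-Christiansen (BC) elements \cite{BC}, and links the RWG space $X_h^1$ to the BC space $Y_h^1$ by sparse pairing matrices $\bM$ and $\bN$:
\begin{equation}\label{eq:diagram}
\begin{tikzcd}
X_h^1 \arrow{r}{\bA} & (X_h^1)' \arrow{d}{\bN^{-1}}\\
(Y_h^1)' \arrow{u}{\bM^{-1}} & Y_h^1 \arrow{l}{\bC}
\end{tikzcd}
\qquad \bP:=\bM^{-1}\bC\bN^{-1}.
\end{equation}
The system $\bP\bA\bu=\bP\bb$ is then passed to GMRES \cite{SaadSchultz}. Iteration counts are observed to level off under refinement, even if $\bC$ is assembled crudely \cite{Andriulli,Fast}.

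Existing theory stops short of this observation. Operator preconditioning \cite{Hiptmair} bounds the spectral condition number of $\bP\bA$, which does not control GMRES. In their \emph{bi-parametric} framework, Escapil-Inchausp\'e and Jerez-Hanckes \cite{EJ} allow separate errors in $\bC$ and $\bA$, and obtain $h$-independent convergence for GMRES \emph{weighted} by the energy inner product. They assume a field-of-values condition that has not been verified for the EFIE \cite[Section 3.4]{Freezing}. Recently, Nguyen, Cools and Le \cite{NCL} proved $h$-independent convergence of weighted GMRES for the Calder\'on-preconditioned EFIE without that condition, by applying a theorem of Blechta \cite{Blechta} to the squared operator.

However, the energy inner product of the EFIE is non-local, and the solver in common use is \emph{Euclidean} GMRES. Both \cite{EJ} and \cite{NCL} reach it by comparing norms, following \cite{SarkisSzyld}. This costs a factor $\operatorname{K}_{\Lambda_h}$, the condition number of the synthesis operator that maps coefficients to the energy space. Since $\operatorname{K}_{\Lambda_h}$ grows like a power of $1/h$, the resulting iteration bound is $\mathcal O(\log(1/h))$. The bound of \cite{EJ} for the Euclidean condition number $\kappa_2(\bP\bA)$ contains $\operatorname{K}_{\Lambda_h}^2$.

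Our main contribution is to remove these factors. Consider a Lipschitz polyhedron with connected boundary, fixed non-resonant wavenumbers, and sufficiently fine quasi-uniform meshes. Theorems \ref{thm:resolvent} and \ref{thm:gmres} show that the residuals $\br_k$ of Euclidean GMRES satisfy, for every right-hand side,
\begin{equation}\label{eq:main}
\n{\bP_\mu\br_k}_2\le C\rho^k\n{\bP_\mu\br_0}_2,\qquad\text{and that}\qquad \kappa_2(\bP_\mu\bA_\nu)\le C,
\end{equation}
with $C$ and $\rho<1$ independent of $h$. The subscripts indicate mesh-scale errors (Definition \ref{def:pert}), whose sizes need not be small (Assumption \ref{ass:angle}). The rate $\rho$ depends on the two wavenumbers only through their ratio, although $C$ and the required fineness depend on both. The bound carries over to right preconditioning, and to GMRES$(m)$ for $m$ above an $h$-independent threshold. Some condition on the errors beyond that of \cite{EJ} is necessary (Proposition \ref{prop:stall}).

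The difficulty is that the Euclidean norm of RWG coefficients is an $L^2$-norm. It is half an order stronger than the energy norm on solenoidal currents, and half an order weaker on irrotational ones. Moreover, on a polyhedron the Calder\'on product is in general not a compact perturbation of a multiple of the identity. We proceed in three steps.
\begin{enumerate}
\item[(i)] We bound the $L^2$-resolvent of the discrete \emph{Laplace} Calder\'on product along a ray from the origin to infinity. This uses a sector argument and Elschner's theorem on the double layer operator \cite{Elschner}.
\item[(ii)] We reduce the EFIE to two such products, up to lower-order terms. These are removed by duality between two norms that enclose $L^2$. The use of Helmholtz-type splittings to expose scalar operators in the Calder\'on product goes back to \cite{CN}.
\item[(iii)] We turn resolvent bounds into residual polynomials by Runge's theorem, as in Nevanlinna's theory \cite{Nevanlinna}. No field-of-values assumption on $\bP\bA$ is made.
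\end{enumerate}

Section \ref{sec:problem} sets out the problem, and Section \ref{sec:pairing} treats the RWG-BC pairing. Resolvent and condition number estimates are derived in Section \ref{sec:biparam} and applied to GMRES in Section \ref{sec:iterative}. Section \ref{sec:concl} lists what remains open.

\section{Continuous, Discrete and Matrix Problems}\label{sec:problem}

\subsection{Function spaces}
Let $\Gamma$ be the boundary of a bounded Lipschitz polyhedron in $\IR^3$, with outward normal $n$. We take $\Gamma$ connected, of any genus. For $|s|\le1$, $\n{\cdot}_s$ is the norm of $H^s(\Gamma)$, applied componentwise to $\IC^3$-valued fields, while $\n{\cdot}_2$ is the Euclidean norm. We write $a\lesssim b$ for $a\le Cb$, and $a\simeq b$ if also $b\lesssim a$. The constant never depends on $h$, on the particular mesh, or on the particular errors introduced below.

All pairings are \emph{bilinear}. Our bases are real, so this does not affect any matrix. Let $\dv$ be the surface divergence, and set
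\[
(f,g):=\int_\Gamma f\cdot g,\qquad [u,w]:=(n\times u,w),\qquad \curl\varphi:=n\times\nabla_\Gamma\varphi .
\]
For tangential $u,w$ and $\IC^3$-valued $v$, one has
\begin{equation}\label{eq:id}
[u,w]=-[w,u],\qquad [\curl\varphi,w]=(\varphi,\dv w),\qquad [v\times n,w]=(v,w).
\end{equation}
We work with the complex $Z^0\xrightarrow{\curl}Z^1\xrightarrow{\dv}Z^2$ of Table \ref{tab:norms}. Each space carries its natural norm $\n{\cdot}_+$ and a weak norm $\n{\cdot}_-$, in which its bounded sets are precompact.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|}\hline
$j$ & $Z^j$ & $\n{\cdot}_+$ & $\n{\cdot}_-$\\ \hline\hline
0 & $H^1(\Gamma)$ & $\n{\varphi}_1$ & $\n{\varphi}_0$\\ \hline
1 & $\{u\in L^2(\Gamma)^3:\ u\cdot n=0,\ \dv u\in L^2(\Gamma)\}$ & $\n{u}_0+\n{\dv u}_0$ & $\n{u}_{-1}+\n{\dv u}_{-1}$\\ \hline
2 & $L^2(\Gamma)$ & $\n{\sigma}_0$ & $\n{\sigma}_{-1}$\\ \hline
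\end{tabular}
\caption{Spaces with their strong and weak norms. The energy norms lie halfway between the two.}
\label{tab:norms}
\end{table}

We have $v\times n=-\sum_i v_i\curl x_i$, where the fields $\curl x_i$ are bounded and divergence-free. Together with \eqref{eq:id}, this gives
\begin{equation}\label{eq:basic}
\n{v\times n}_+\lesssim\n{v}_1,\qquad \n{\curl\varphi}_{-1}\lesssim\n{\varphi}_0,\qquad \n{u}_-\lesssim\n{u}_0\le\n{u}_+\quad(u\in Z^1).
\end{equation}
The next result is a surface version of the standard regular decomposition (cf.~\cite{Acta}).

\begin{lemma}[Regular decomposition]\label{lem:reg}
Every $u\in Z^1$ can be written as $u=v\times n+\curl\varphi$, with
\[
\n{v}_1+\n{\varphi}_1\lesssim\n{u}_+\quad\text{and}\quad\n{v}_0+\n{\varphi}_0\lesssim\n{u}_- .
\]
Furthermore,
\begin{equation}\label{eq:dual}
\n{u}_-\simeq\sup_{w\in Z^1\setminus\{0\}}\frac{|[u,w]|}{\n{w}_+}.
\end{equation}
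\end{lemma}
\begin{proof}
Multiplication by a smooth function on $\IR^3$ is bounded in both norms of $Z^1$. By a partition of unity, we may assume that $u$ is supported in a fixed compact part of a patch that is a Lipschitz graph over the $(x_1,x_2)$-plane. Write $u=a_1\curl x_1+a_2\curl x_2$ and view $a=(a_1,a_2)$ as a planar field. Up to signs, $\dv u\,dS=\rot a\,dx$ and $((b_1,b_2,0),u)=\int(a_1b_2-a_2b_1)\,dx$. Hence $\n{a}_{H^s}+\n{\rot a}_{H^s}$ is controlled by $\n{u}_+$ for $s=0$, and by $\n{u}_-$ for $s=-1$.

In the plane, set $\psi:=-(I-\Delta)^{-1}\nabla\cdot a$ and $b:=a-\nabla\psi$. Then $\nabla\cdot b=-\psi$ and $\rot b=\rot a$. By the Fourier transform,
\[
\n{\psi}_{H^{s+1}}+\n{b}_{H^{s+1}}\lesssim\n{a}_{H^s}+\n{\rot a}_{H^s}.
\]
Let $\chi$ be a fixed cut-off for the patch, equal to one on the support of $a$. Then $a=(\chi b-\psi\nabla\chi)+\nabla(\chi\psi)$, so we can take $v:=-(\chi b-\psi\nabla\chi,0)$ and $\varphi:=\chi\psi$.

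Finally, $[v\times n+\curl\varphi,u]=(v,u)+(\varphi,\dv u)$ for all $v,\varphi$ of class $H^1$. Decomposing $w$ proves ``$\gtrsim$'' in \eqref{eq:dual}, and \eqref{eq:basic} proves ``$\lesssim$''.
\end{proof}

\subsection{Boundary integral operators}
For a wavenumber $\omega\in\IC$, let $V_\omega$ be the single layer operator with kernel $e^{i\omega r}/(4\pi r)$, $r:=|x-y|$. Set $U_\omega u:=(V_\omega u)\times n$, $V:=V_0$ and $W:=-\dv U_0\curl$. By \eqref{eq:id}, $(W\varphi,\psi)=(V\curl\varphi,\curl\psi)$, so $W$ is the Laplace hypersingular operator. Let $K^*$ be the adjoint Laplace double layer operator. We use four facts.
\begin{enumerate}
\item[(B1)] $V:H^{s-1}(\Gamma)\to H^s(\Gamma)$ is bounded for $s\in[0,1]$, and $\n{f}_V^2:=(Vf,\bar f)\simeq\n{f}_{-1/2}^2$ \cite{Verchota,McLean}.
\item[(B2)] $((W+I)\varphi,\bar\varphi)\simeq\n{\varphi}_{1/2}^2$ and $WV=\frac14-(K^*)^2$ \cite{McLean}.
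\item[(B3)] The essential spectral radius of $K^*$ on $L^2(\Gamma)$ is less than $\frac12$ (\cite{Elschner}; see also \cite[Corollary 5.7]{CHPV}). Thus, $\lambda-K^*$ is Fredholm of index zero on $L^2(\Gamma)$ for $|\lambda|\ge\frac12$.
\item[(B4)] $V_\omega-V:H^{-1}(\Gamma)\to H^1(\Gamma)$ is bounded. Indeed, its kernel has a bounded gradient and second derivatives of size $\mathcal O(1/r)$. One writes the argument as $f_0+\dv f_1$ with $f_0,f_1$ in $L^2$, and applies Schur's test.
\end{enumerate}
The EFIE operator $T_\omega:=\curl V_\omega\dv-\omega^2U_\omega$ is bounded on $Z^1$. The system has wavenumber $\omega$ and the preconditioner has wavenumber $\omega'$. Their symmetric forms are
\[
\fa(u,w):=[T_\omega u,w]=(V_\omega\dv u,\dv w)-\omega^2(V_\omega u,w),\qquad \fc(u,w):=[T_{\omega'}u,w].
\]

\begin{assumption}[Non-resonance]\label{ass:inj}
The wavenumbers $\omega,\omega'$ are non-zero, and $T_\omega$, $T_{\omega'}$ are injective on $Z^1$.
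\end{assumption}
Injectivity holds for a positive wavenumber whose square is not an interior Maxwell eigenvalue \cite{BH}. It also holds on the positive imaginary axis, where the form is positive definite.

\subsection{Discrete spaces}
Fix $c_{\mathcal T}>0$. A \emph{mesh} of size $h\le\operatorname{diam}\Gamma$ is a conforming triangulation of $\Gamma$ by flat triangles of diameter at most $h$ and inradius at least $c_{\mathcal T}h$. We denote vertices by $p,q$, oriented edges by $e=(p,q)$, and triangles by $t$. Let $m_p$ be the number of triangles at $p$. The dual cell $p^*$ is the union of the $2m_p$ triangles of the barycentric refinement that contain $p$.

The primal spaces $X_h^0,X_h^1,X_h^2$ are spanned, respectively, by the hat functions $\xi_p$, the RWG functions $\xi_e:=\xi_p\curl\xi_q-\xi_q\curl\xi_p$, and the functions $\xi_t:=1_t/|t|$. The dual spaces $Y_h^0,Y_h^1,Y_h^2$ of \cite{BC} are spanned, respectively, by the following functions on the barycentric refinement.
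\begin{itemize}
\item $\eta_t$ is continuous and piecewise affine. It equals $1$ at the barycenter of $t$, $\frac12$ at its edge midpoints, $1/m_p$ at each vertex $p$ of $t$, and $0$ at all other nodes.
\item $\eta_e$ is the lowest-order Raviart-Thomas field supported in $p^*\cup q^*$ with $\dv\eta_e=\eta_q-\eta_p$, equal fluxes across the two segments of $p^*\cap q^*$, and zero normal component on $e$.
\item $\eta_p$ is piecewise constant and supported in $p^*$, with integral $1/(2m_p)$ over each triangle of $p^*$.
\end{itemize}
There are signed incidence matrices $\bd_0,\bd_1$, with $(\bd_0\bc)_e=c_q-c_p$, such that \cite{BC}
\begin{equation}\label{eq:complex}
\begin{aligned}
\curl\xi_p&=\textstyle\sum_e(\bd_0)_{ep}\,\xi_e, & \dv\xi_e&=\textstyle\sum_t(\bd_1)_{te}\,\xi_t,\\
\curl\eta_t&=-\textstyle\sum_e(\bd_1)_{te}\,\eta_e,\qquad & \dv\eta_e&=\textstyle\sum_p(\bd_0)_{ep}\,\eta_p .
\end{aligned}
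\end{equation}
Let $f$ belong to $X_h^j$ or $Y_h^j$, with coefficient vector $\mathbf f$. By scaling,
\begin{equation}\label{eq:synth}
\n{f}_0\simeq h^{1-j}\n{\mathbf f}_2 .
\end{equation}
The standard inverse inequalities for piecewise polynomials give
\begin{equation}\label{eq:inv}
h\n{f}_+\lesssim\n{f}_-\lesssim\n{f}_0\quad\text{and}\quad h^s\n{f}_0\lesssim\n{f}_{-s},\quad s\in[0,1].
\end{equation}

\subsection{Perturbed forms and matrix problem}
An EFIE matrix is the sum of a scalar and a vector potential. We allow an error in each.

\begin{definition}[Mesh-scale perturbation]\label{def:pert}
Let $\nu\in[0,1)$ and $L\ge0$. A bilinear form $\eps$ on a discrete space is an \emph{$(h,\nu,L)$-error} if, for all $f,g$ in that space,
\begin{equation}\label{eq:err}
|\eps(f,g)|\le\nu\n{f}_V\n{g}_V\quad\text{and}\quad|\eps(f,g)|\le Lh\n{f}_0\n{g}_0 .
\end{equation}
Given $(h,\nu,L)$-errors $\eps_j$ on $X_h^j$ and $(h,\mu,L)$-errors $\eps_j'$ on $Y_h^j$, $j=1,2$, we set
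\begin{align*}
\fa_\nu(u,w)&:=\fa(u,w)+\eps_2(\dv u,\dv w)-\omega^2\eps_1(u,w), && u,w\in X_h^1,\\
\fc_\mu(u,w)&:=\fc(u,w)+\eps_2'(\dv u,\dv w)-\omega'^2\eps_1'(u,w), && u,w\in Y_h^1 .
\end{align*}
\end{definition}

\begin{remark}\label{rem:errors}
The first bound in \eqref{eq:err} is the analogue of \cite[Definition 1]{EJ}, normalized by the single layer energy. The second is an extra requirement, with $L$ arbitrary but fixed. The errors need not be symmetric.

By \eqref{eq:inv}, the second bound implies the first with $\nu\lesssim L$. By Schur's test, both hold with $\nu,L\lesssim\delta$ if the kernel is altered by at most $\delta\min(r^{-1},h^2r^{-3})$, for a small fixed $\delta$. This is a fixed relative accuracy in the near field and second-order accuracy in the far field.
\end{remark}

\begin{assumption}[Admissible parameters]\label{ass:angle}
With $\vartheta:=\frac12\arg(\omega'^2/\omega^2)\in(-\frac\pi2,\frac\pi2]$, the parameters $\mu,\nu\in[0,1)$ satisfy
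\[
\arcsin\mu+\arcsin\nu+|\vartheta|<\pi .
\]
\end{assumption}
This is no restriction if $\omega'/\omega$ is real. It reads $\mu^2+\nu^2<1$ if $\omega'/\omega$ is imaginary, and it always holds for exact assembly, $\mu=\nu=0$.

Define the matrices
\[
(\bA_\nu)_{ee'}:=\fa_\nu(\xi_{e'},\xi_e),\qquad(\bC_\mu)_{ee'}:=\fc_\mu(\eta_{e'},\eta_e),\qquad\bM_{ee'}:=[\xi_{e'},\eta_e],\qquad\bN_{ee'}:=[\eta_{e'},\xi_e].
\]
Notice that $\bN=-\bM^T$. For an arbitrary right-hand side $\bb$, the matrix problem is
\[
\CA_{\mu,\nu}:\qquad\text{find $\bu$ such that}\quad\bP_\mu\bA_\nu\bu=\bP_\mu\bb,\qquad\bP_\mu:=\bM^{-1}\bC_\mu\bN^{-1}.
\]

\section{$L^2$-stability of the dual pairing}\label{sec:pairing}
Inf-sup conditions for dual meshes were established in \cite{Steinbach,BC}. We need them in $L^2$ for all three degrees, and give a direct proof that requires no further mesh condition. Set $(\bM_0)_{pp'}:=(\xi_{p'},\eta_p)$ and $(\bM_2)_{tt'}:=(\xi_{t'},\eta_t)$.

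\begin{lemma}\label{lem:gram}
The matrices $\bM_0$, $\bM$, $\bM_2$ and their inverses are uniformly bounded in $\n{\cdot}_2$.
\end{lemma}
\begin{proof}
The bounds for the matrices themselves follow from \eqref{eq:synth}. Averaging affine functions over the barycentric triangles gives (cf.~\cite{Adrian})
\[
(\bM_0\bc)_p=\frac{11}{18}c_p+\frac7{18m_p}\sum_{q\sim p}c_q,\qquad
(\bM_2)_{tt'}=\frac13\delta_{tt'}+\frac1{18}\sum_{e\subset t\cap t'}1+\frac19\sum_{p\in t\cap t'}\frac1{m_p}.
\]
Averaging over the neighbors $q\sim p$ is a contraction for the norm $(\sum_p m_p|c_p|^2)^{1/2}$, and the $m_p$ are bounded. Hence $\n{\bM_0^{-1}}_2\lesssim1$. The last two terms of $\bM_2$ are Gram matrices, so $\n{\bM_2^{-1}}_2\le3$.

We turn to $\bM$. Set $(\bH\bc)_p:=\frac7{18m_p}\sum_{e\ni p}\pm c_e$, with the plus sign if $e$ leaves $p$. Then $\bM_0=\bI+\bH\bd_0$. We claim that $\bR:=\bM-\bI-\bd_0\bH$ satisfies
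\begin{equation}\label{eq:R}
\n{\bR\bc}_2\lesssim\n{\bd_1\bc}_2 .
\end{equation}
Fix $e=(p,q)$, and suppose that $(\bd_1\bc)_t=0$ for all triangles containing $p$ or $q$. The union of the open stars of $p$ and $q$ is simply connected and contains $p^*\cup q^*$. On this set, $\sum_{e'}c_{e'}\xi_{e'}$ is divergence-free, so it equals $\curl\varphi$ with $\varphi$ continuous and piecewise affine. The increments of $\varphi$ along the edges at $p$ and $q$ are the corresponding coefficients of $\bc$. The formula for $\bM_0$ thus gives $(\varphi,\eta_p)=\varphi(p)+(\bH\bc)_p$, and likewise at $q$. Therefore,
\[
(\bM\bc)_e=[\curl\varphi,\eta_e]=(\varphi,\eta_q-\eta_p)=c_e+(\bd_0\bH\bc)_e ,
\]
that is, $(\bR\bc)_e=0$. It follows that row $e$ of $\bR$ is a linear combination of the rows of $\bd_1$ that belong to those triangles. The entries of $\bM$ depend only on the oriented connectivity, because the bases and the pairing are invariant under piecewise affine Piola maps. Only finitely many types of patch occur, so the coefficients of these combinations can be taken uniformly bounded. This proves \eqref{eq:R}.

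Let $\mathbf f:=\bM\bc$. By \eqref{eq:id} and \eqref{eq:complex}, $\bd_1\mathbf f=\bM_2\bd_1\bc$, whence $\n{\bd_1\bc}_2\lesssim\n{\mathbf f}_2$. So $\mathbf g:=\mathbf f-\bR\bc=(\bI+\bd_0\bH)\bc$ satisfies $\n{\mathbf g}_2\lesssim\n{\mathbf f}_2$. Since $\bH\mathbf g=\bM_0\bH\bc$, we obtain $\bc=\mathbf g-\bd_0\bM_0^{-1}\bH\mathbf g$, and $\n{\bc}_2\lesssim\n{\mathbf f}_2$ follows.
\end{proof}

For $f\in Z^j$, let $\Pi_Xf\in X_h^j$ be the element that has the same pairings as $f$ with all of $Y_h^{2-j}$. The pairing is $[\cdot,\cdot]$ for $j=1$ and $(\cdot,\cdot)$ otherwise. Define $\Pi_Y$ by exchanging $X$ and $Y$. These projections are transposes of each other; for instance, $[\Pi_Xu,w]=[\Pi_Xu,\Pi_Yw]=[u,\Pi_Yw]$.

\begin{lemma}[Commuting projections]\label{lem:proj}
Each $\Pi\in\{\Pi_X,\Pi_Y\}$ commutes with $\curl$ and $\dv$. For $f\in Z^j$, $j=0,1,2$, it holds that
\[
\n{\Pi f}_0\lesssim\n{f}_0,\qquad\n{\Pi f}_+\lesssim\n{f}_+,\qquad\n{f-\Pi f}_-\lesssim h\n{f}_+ .
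\]
\end{lemma}
\begin{proof}
Commutation follows from \eqref{eq:id} and \eqref{eq:complex}. Lemma \ref{lem:gram} and \eqref{eq:synth} give the first bound, and commutation then gives the second.

Both $\{\xi_p\}$ and $\{\eta_t\}$ are partitions of unity with local supports. Local averaging and Poincar\'e's inequality thus approximate $\varphi\in Z^0$ with $L^2$-error $\mathcal O(h\n{\varphi}_1)$. As $\Pi$ is an $L^2$-bounded projection, the third bound follows for $j=0$. By transposition, it follows for $j=2$.

Let $j=1$. Commutation takes care of the divergence. For $v\in H^1(\Gamma)^3$, the field $w:=v\times n\in Z^1$ is of class $H^1$ on every face. Its Raviart-Thomas interpolant $w_h\in X_h^1$ satisfies $\n{w-w_h}_0\lesssim h\n{v}_1$. Hence
\[
|(v,u-\Pi_Yu)|=|[w-w_h,u-\Pi_Yu]|\lesssim h\n{v}_1\n{u}_0,
\]
which settles the case of $\Pi_Y$. For $\Pi_X$ and any $w\in Z^1$, \eqref{eq:dual} now gives
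\[
|[u-\Pi_Xu,w]|=|[u,w-\Pi_Yw]|\lesssim\n{u}_+\n{w-\Pi_Yw}_-\lesssim h\n{u}_+\n{w}_+ .
\]
A second use of \eqref{eq:dual} ends the proof.
\end{proof}

\section{Bi-parametric Calder\'on Preconditioning}\label{sec:biparam}
The properties established so far hold for $X$ and $Y$ alike. Every result of this section therefore remains valid under the \emph{exchange}
\begin{equation}\label{eq:exchange}
(X,\omega,\nu)\longleftrightarrow(Y,\omega',\mu).
\end{equation}

\subsection{Discrete operators}
Define $V_h:X_h^2\to Y_h^0$ and $U_h:X_h^1\to Y_h^1$ by
\[
(V_h\sigma,\tau)=(V_\omega\sigma,\tau)+\eps_2(\sigma,\tau)\quad\forall\,\tau\in X_h^2,\qquad
[U_hu,w]=(V_\omega u,w)+\eps_1(u,w)\quad\forall\,w\in X_h^1 .
\]
Set
\[
W_h:=-\dv U_h\curl:X_h^0\to Y_h^2,\qquad A_h:=\curl V_h\dv-\omega^2U_h:X_h^1\to Y_h^1 .
\]
Let $J_h:X_h^0\to Y_h^2$ be the inclusion $Z^0\subset Z^2$ followed by $\Pi_Y$. The exchange \eqref{eq:exchange} defines $V_h',U_h',W_h',J_h'$ and $C_h:=\curl V_h'\dv-\omega'^2U_h'$.

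By \eqref{eq:id}, $[A_hu,w]=\fa_\nu(u,w)$ on $X_h^1$ and $[C_hu,w]=\fc_\mu(u,w)$ on $Y_h^1$. Hence $\bP_\mu\bA_\nu$ is the matrix of $G_h:=C_hA_h$ in the RWG basis. Since $\dv\curl=0$, the term of highest order vanishes exactly:
\begin{equation}\label{eq:G}
G_h=-\omega^2\curl V_h'\dv U_h-\omega'^2U_h'A_h .
\end{equation}

\begin{lemma}[Smoothing and consistency]\label{lem:cons}
The following hold.
\begin{enumerate}
\item[(i)] $\n{U_hu}_+\lesssim\n{u}_0$ and $\n{U_hu}_0\lesssim\n{u}_-$ for $u\in X_h^1$. The same is true of $U_\omega$ on $Z^1$.
\item[(ii)] Let $F_h$ be a fixed linear combination of compositions of $\curl$, $\dv$, $V_h$, $U_h$, $J_h$ and their primed versions. Let $F$ be the same expression in the continuous operators. Then $F_h$ and $F$ are uniformly bounded in the strong norms and in the weak norms, and for discrete $f$,
\begin{equation}\label{eq:cons}
\n{(F_h-F)f}_-\lesssim h\n{f}_+ .
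\end{equation}
\item[(iii)] $\n{G_hu}_0\lesssim\n{u}_0$ for $u\in X_h^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims on continuous operators follow from (B1), (B4) and \eqref{eq:basic}. Write $U_h=\Pi_YU_\omega+E_1$ and $V_h=\Pi_YV_\omega+E_2$. The second bound in \eqref{eq:err}, Lemma \ref{lem:gram} and \eqref{eq:synth} give $\n{E_jf}_0\lesssim h\n{f}_0$. By \eqref{eq:inv}, $\n{E_jf}_+\lesssim\n{f}_0$ and $\n{E_jf}_0\lesssim\n{f}_-$. Together with Lemma \ref{lem:proj}, this proves (i). It also proves the strong bound and \eqref{eq:cons} for each single factor.

These two properties pass to compositions, as
\[
\tilde F_hF_h-\tilde FF=(\tilde F_h-\tilde F)F_h+\tilde F(F_h-F).
\]
The weak bound for $F_h$ follows from that for $F$, \eqref{eq:cons} and \eqref{eq:inv}. Finally, \eqref{eq:G} yields
\[
\n{G_hu}_0\lesssim\n{U_hu}_++\n{A_hu}_-\lesssim\n{u}_0+\n{u}_-\lesssim\n{u}_0 .\qedhere
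\]
\end{proof}

\subsection{Scalar products}
A superscript $\circ$ means that the wavenumber is replaced by zero while the errors are kept. Consider the Laplace Calder\'on products
\[
B_h:=(W_h^\circ+J_h)V_h'^{\circ}\ \text{ on }Y_h^2,\qquad B_h':=(W_h'^{\circ}+J_h')V_h^\circ\ \text{ on }X_h^2,\qquad B:=(W+I)V\ \text{ on }L^2(\Gamma).
\]
Taken over all meshes and all errors allowed by Definition \ref{def:pert}, they form an $L^2$-bounded family. Let $\Sigma_0$ be its spectrum in the Banach algebra of bounded families. In other words, $z\notin\Sigma_0$ if and only if all the resolvents at $z$ exist and are uniformly bounded in $L^2$. The set $\Sigma_0$ is compact, and the resolvent bound is uniform on compact subsets of its complement. Notice that $\Sigma_0$ depends only on $\Gamma$, $c_{\mathcal T}$, $\mu$, $\nu$ and $L$.

\begin{theorem}[Resolvent estimate for the Laplace products]\label{thm:scalar}
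Let $\mu,\nu\in[0,1)$ and $|\theta|\le\pi/2$ satisfy $\gamma:=\arcsin\mu+\arcsin\nu+|\theta|<\pi$. Then $\Sigma_0$ does not meet the closed ray $\{-te^{i\theta}:t\ge0\}$.
\end{theorem}
\begin{proof}
Fix $z=-te^{i\theta}$. By \eqref{eq:exchange}, it suffices to treat $B_h$ and $B$.

\emph{Step 1: energy norm.} Let $\sigma\in Y_h^2\setminus\{0\}$, $\varphi:=V_h'^{\circ}\sigma\in X_h^0$ and $f:=(B_h-z)\sigma$. Then $(f,\bar\varphi)=\alpha+te^{i\theta}\beta$, with
\[
\alpha=\n{\curl\varphi}_V^2+\n{\varphi}_0^2+\eps_1(\curl\varphi,\curl\bar\varphi),\qquad
\bar\beta=(\varphi,\bar\sigma)=\n{\sigma}_V^2+\eps_2'(\sigma,\bar\sigma).
\]
The first bound in \eqref{eq:err}, (B1) and (B2) show that
\[
|\arg\alpha|\le\arcsin\nu,\quad|\alpha|\gtrsim\n{\varphi}_{1/2}^2,\qquad|\arg\beta|\le\arcsin\mu,\quad|\beta|\gtrsim\n{\sigma}_{-1/2}^2 .
\]
The angle between $\alpha$ and $e^{i\theta}\beta$ is at most $\gamma$. Hence $|(f,\bar\varphi)|\ge\cos(\gamma/2)|\alpha|$, so that $\n{\varphi}_{1/2}\lesssim\n{f}_{-1/2}$. The lower bound on $|\beta|$ gives $\n{\sigma}_{-1/2}\lesssim\n{\varphi}_{1/2}$. Therefore,
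\begin{equation}\label{eq:energy}
\n{\sigma}_{-1/2}\lesssim\n{(z-B_h)\sigma}_{-1/2}.
\end{equation}

\emph{Step 2: continuous operator.} The same calculation shows that $z-B$ is injective on $L^2(\Gamma)$. By (B2),
\[
B-z=(\lambda-K^*)(\lambda+K^*)+V,\qquad\lambda^2:=\tfrac14-z .
\]
As $\operatorname{Re}z\le0$, we have $|\lambda|\ge\frac12$. Moreover, $V$ is compact on $L^2(\Gamma)$. By (B3), $z-B$ is Fredholm of index zero, hence invertible.

\emph{Step 3: transfer to $L^2$.} We adapt the classical inverse-inequality argument for stability in stronger norms (cf.~\cite{HW}). Given $f\in Y_h^2$, let $\sigma:=(z-B)^{-1}f$ and $\sigma_h:=(z-B_h)^{-1}f$. Since $f=\Pi_Y(z-B)\sigma$,
\[
g:=(z-B_h)(\sigma_h-\Pi_Y\sigma)=(B_h-B)\Pi_Y\sigma+B(\Pi_Y-I)\sigma+(I-\Pi_Y)B\sigma .
\]
Lemmas \ref{lem:proj} and \ref{lem:cons} give $\n{g}_0\lesssim\n{\sigma}_0$ and $\n{g}_{-1}\lesssim h\n{\sigma}_0$. By interpolation, $\n{g}_{-1/2}\lesssim h^{1/2}\n{\sigma}_0$. From \eqref{eq:inv} and \eqref{eq:energy}, we conclude that
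\[
\n{\sigma_h}_0\lesssim\n{\Pi_Y\sigma}_0+h^{-1/2}\n{g}_{-1/2}\lesssim\n{\sigma}_0\lesssim\n{f}_0 .\qedhere
\]
\end{proof}

\begin{remark}
Fact (B3) enters only in Step 2. It relies on the polyhedral geometry, and fails for some Lipschitz boundaries \cite{ColbrookSadeghi}.
\end{remark}

Let $\Sigma$ be the compact set $\omega^2\Sigma_0\cup\omega'^2\Sigma_0$ together with the bounded components of its complement. Then $\IC\setminus\Sigma$ is connected. Under Assumption \ref{ass:angle}, Theorem \ref{thm:scalar} with $\theta=\pm\vartheta$ shows that the ray $\{-t\omega^2e^{i\vartheta}:t\ge0\}$ avoids both $\omega^2\Sigma_0$ and $\omega'^2\Sigma_0$. Consequently,
\begin{equation}\label{eq:zero}
0\notin\Sigma .
\end{equation}

\subsection{Reduction of the EFIE to scalar products}

\begin{lemma}[A priori estimates]\label{lem:apriori}
Let $\mathcal Z\subset\IC\setminus\Sigma$ be compact. For $z\in\mathcal Z$, $u\in X_h^1$ and $f:=(z-G_h)u$, it holds that
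\begin{equation}\label{eq:apriori}
\n{u}_0\lesssim\n{f}_0+\n{u}_-\quad\text{and}\quad\n{u}_+\lesssim\n{f}_++\n{u}_- .
\end{equation}
The same bounds hold on $Z^1$, with $G:=T_{\omega'}T_\omega$ in place of $G_h$.
\end{lemma}
\begin{proof}
The errors cancel in $V_h'-V_h'^{\circ}$ and in $W_h-W_h^\circ$. By (B4), \eqref{eq:basic} and Lemma \ref{lem:proj},
\begin{equation}\label{eq:lower}
\n{(V_h'-V_h'^{\circ})\sigma}_1\lesssim\n{\sigma}_{-1},\qquad\n{(W_h-W_h^\circ-J_h)\varphi}_0\lesssim\n{\varphi}_0 .
\end{equation}
Thus, $W_hV_h'-B_h=W_h(V_h'-V_h'^{\circ})+(W_h-W_h^\circ-J_h)V_h'^{\circ}$ is uniformly bounded from $\n{\cdot}_{-1}$ to $\n{\cdot}_0$. The same is true of $W_h'V_h-B_h'$. The definition of $\Sigma$ now gives
\begin{align}
\n{\sigma}_0&\lesssim\n{(z-\omega^2W_hV_h')\sigma}_0+\n{\sigma}_{-1},&&\sigma\in Y_h^2,\label{eq:s1}\\
\n{\sigma}_0&\lesssim\n{(z-\omega'^2W_h'V_h)\sigma}_0+\n{\sigma}_{-1},&&\sigma\in X_h^2.\label{eq:s2}
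\end{align}

Set $\tau:=-\dv U_hu\in Y_h^2$. By \eqref{eq:G}, $f=zu-\omega^2\curl V_h'\tau+\omega'^2U_h'A_hu$. Applying $-\dv U_h$ and $\dv$, we obtain two scalar equations:
\begin{align*}
(z-\omega^2W_hV_h')\tau&=-\dv U_hf+\omega'^2\dv U_hU_h'A_hu,\\
(z-\omega'^2W_h'V_h)\dv u&=\dv f+\omega^2\omega'^2\dv U_h'U_hu .
\end{align*}
By Lemma \ref{lem:cons}, the last term of each line has $L^2$-norm $\lesssim\n{u}_-$. The same lemma gives $\n{\dv U_hf}_0\lesssim\n{f}_0$ and $\n{\tau}_{-1}\lesssim\n{u}_-$. Hence \eqref{eq:s1} and \eqref{eq:s2} yield
\begin{equation}\label{eq:taudiv}
\n{\tau}_0\lesssim\n{f}_0+\n{u}_-,\qquad\n{\dv u}_0\lesssim\n{\dv f}_0+\n{u}_- .
\end{equation}

It remains to recover $\n{u}_0$ from $\tau$. Applying $\Pi_X$ to the decomposition of Lemma \ref{lem:reg} gives
\[
u=u_1+\curl\varphi_h,\qquad u_1\in X_h^1,\quad\varphi_h\in X_h^0,\qquad\n{u_1}_0+\n{\varphi_h}_0\lesssim\n{u}_- .
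\]
Then $W_h\varphi_h=\tau+\dv U_hu_1$. By \eqref{eq:lower} and Lemma \ref{lem:cons}(i),
\[
\n{(W_h^\circ+J_h)\varphi_h}_0\lesssim\n{\tau}_0+\n{u}_- .
\]
The operator $W_h^\circ+J_h$ is injective because $\nu<1$. Since $0\notin\Sigma_0$ by Theorem \ref{thm:scalar}, it has the right inverse $V_h'^{\circ}B_h^{-1}$, which is uniformly bounded from $L^2$ to $H^1$. Thus $\n{u}_0\lesssim\n{u_1}_0+\n{\varphi_h}_1\lesssim\n{\tau}_0+\n{u}_-$, and \eqref{eq:taudiv} gives \eqref{eq:apriori}.

For $G$, the same proof applies with $Z^j$ in place of the discrete spaces, $\Pi=I$ and no errors.
\end{proof}

We can now state the central estimate.

\begin{theorem}[Bi-parametric resolvent and condition number estimates]\label{thm:resolvent}
Consider $\CA_{\mu,\nu}$ under Assumptions \ref{ass:inj} and \ref{ass:angle}. There is a bounded set $\mathcal E\subset\IC\setminus(\Sigma\cup\{0\})$, without accumulation points outside $\Sigma$, with the following property. For every compact $\mathcal Z\subset\IC\setminus(\Sigma\cup\mathcal E)$, there are $C,h_0>0$ such that
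\begin{equation}\label{eq:res}
\n{(z\bI-\bP_\mu\bA_\nu)^{-1}}_2\le C,\qquad z\in\mathcal Z,
\end{equation}
for all meshes with $h\le h_0$ and all errors allowed by Definition \ref{def:pert}. Furthermore, $\kappa_2(\bP_\mu\bA_\nu)\lesssim1$ for all sufficiently small $h$.
\end{theorem}
\begin{proof}
We control the remainder $\n{u}_-$ in \eqref{eq:apriori} through the transposed problem, in the spirit of Schatz's duality argument \cite{Schatz}. Let $A_h^T$ and $C_h^T$ be defined as $A_h$ and $C_h$, but with the two arguments of each error swapped. The swapped errors still satisfy \eqref{eq:err}. So $G_h^\sharp:=A_h^TC_h^T$, which acts on $Y_h^1$, is an operator of the type $G_h$ after the exchange \eqref{eq:exchange}. Its continuous counterpart is $G^\sharp:=T_\omega T_{\omega'}$. For $u\in X_h^1$ and $y\in Y_h^1$,
\begin{equation}\label{eq:transpose}
[G_hu,y]=\fc_\mu(A_hu,y)=[C_h^Ty,A_hu]=-\fa_\nu(u,C_h^Ty)=[u,G_h^\sharp y].
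\end{equation}

\emph{Step 1: the exceptional set.} For $z\notin\Sigma$, Lemma \ref{lem:apriori} and precompactness in the weak norm show that $z-G^\sharp$ has closed range and finite-dimensional kernel in $Z^1$. The set $\IC\setminus\Sigma$ is connected, and $z-G^\sharp$ is invertible for large $z$. Hence the index is zero throughout. By the analytic Fredholm theorem, the set $\mathcal E$ of eigenvalues of $G^\sharp$ outside $\Sigma$ can accumulate only on $\Sigma$. It is bounded, and $0\notin\mathcal E$ by Assumption \ref{ass:inj}.

\emph{Step 2: stability of the transposed problem.} We claim that, for small $h$,
\begin{equation}\label{eq:strong}
\n{y}_+\lesssim\n{(z-G_h^\sharp)y}_+,\qquad y\in Y_h^1,\quad z\in\mathcal Z .
\end{equation}
Otherwise, there are meshes with $h_i\to0$, admissible errors, points $z_i\to z\in\mathcal Z$ and discrete fields $y_i$ such that $\n{y_i}_+=1$ and $\n{(z_i-G_{h_i}^\sharp)y_i}_+\to0$. A subsequence converges weakly in $Z^1$, and in the norm $\n{\cdot}_-$, to some $y\in Z^1$. By \eqref{eq:cons} and the weak bound for $G^\sharp$, we have $(z-G^\sharp)y=0$. As $z\notin\mathcal E$, it follows that $y=0$. The second bound in \eqref{eq:apriori} then forces $\n{y_i}_+\to0$, a contradiction.

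\emph{Step 3: duality.} Let $u\in X_h^1$, $f:=(z-G_h)u$ and $w\in Z^1$. Set $y:=(z-G_h^\sharp)^{-1}\Pi_Yw$. By \eqref{eq:transpose}, \eqref{eq:strong} and Lemma \ref{lem:proj},
\[
|[u,w]|=|[u,\Pi_Yw]|=|[f,y]|\le\n{f}_0\n{y}_+\lesssim\n{f}_0\n{w}_+ .
\]
Thus $\n{u}_-\lesssim\n{f}_0$ by \eqref{eq:dual}, and the first bound in \eqref{eq:apriori} gives $\n{u}_0\lesssim\n{f}_0$. In view of \eqref{eq:synth}, this is \eqref{eq:res}.

By \eqref{eq:zero}, we may choose $\mathcal Z=\{0\}$. Together with Lemma \ref{lem:cons}(iii), this bounds the condition number.
\end{proof}

\section{Iterative Solver Performance: Euclidean setting}\label{sec:iterative}

\subsection{Linear convergence estimates for GMRES and GMRES$(m)$}
Let $\mathbf x_k$ be the iterates of Euclidean GMRES for $\CA_{\mu,\nu}$, and set $\br_k:=\bb-\bA_\nu\mathbf x_k$. Then
\begin{equation}\label{eq:minres}
\n{\bP_\mu\br_k}_2=\min\big\{\n{P(\bP_\mu\bA_\nu)\bP_\mu\br_0}_2:\ P\text{ a polynomial},\ \deg P\le k,\ P(0)=1\big\}.
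\end{equation}
We introduce the convergence factor of $\Sigma$:
\[
\rho_\star:=\inf\Big\{\max_{z\in\Sigma}|P(z)|^{1/\deg P}:\ \deg P\ge1,\ P(0)=1\Big\}.
\]

\begin{theorem}[Mesh-independent convergence of Euclidean GMRES]\label{thm:gmres}
Consider $\CA_{\mu,\nu}$ on the quasi-uniform meshes of Section \ref{sec:problem}, under Assumptions \ref{ass:inj} and \ref{ass:angle}. Then $\rho_\star<1$, and $\rho_\star$ depends only on $\Gamma$, $c_{\mathcal T}$, $\mu$, $\nu$, $L$ and $\omega'/\omega$. For every $\rho\in(\rho_\star,1)$, there are $C,h_0>0$, depending in addition on $\rho$ and $\omega$, such that the following hold for all $h\le h_0$, all errors allowed by Definition \ref{def:pert}, and all $\bb$ and $\mathbf x_0$.
\begin{enumerate}
\item[(i)] GMRES satisfies $\n{\bP_\mu\br_k}_2\le C\rho^k\n{\bP_\mu\br_0}_2$ for all $k\ge0$.
\item[(ii)] GMRES$(m)$ satisfies $\n{\bP_\mu\br_{jm}}_2\le(C\rho^m)^j\n{\bP_\mu\br_0}_2$ for all $j\ge0$. Its convergence is thus $h$-independent as soon as $C\rho^m<1$.
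\item[(iii)] With right preconditioning, the same bounds hold for the true residuals $\n{\br_k}_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The compact set $\Sigma$ has connected complement and omits the origin. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Sigma$, so $\rho_\star<1$. Multiplying $\Sigma$ by $\omega^{-2}$ leaves $\rho_\star$ unchanged, which gives the stated dependence.

Choose $P$ of degree $d\ge1$ with $P(0)=1$ and $\max_\Sigma|P|<\rho^d$. Pick $r$ strictly between these two numbers, so that the level set $\{|P|=r\}$ is smooth and avoids the countable set $\mathcal E$. Only finitely many points $\lambda_1,\dots,\lambda_J$ of $\mathcal E$ satisfy $|P|>r$, and none is zero. Set
\[
Q(z):=P(z)^\ell\prod_{i=1}^J(1-z/\lambda_i),\qquad D:=\deg Q=\ell d+J .
\]
Since $r<\rho^d$, we can fix $\ell$ so large that $|Q|\le\rho^D$ on $\{|P|\le r\}$. The same bound holds on small disjoint disks around the $\lambda_i$. Let $\mathcal U$ be the union of these open disks with $\{|P|<r\}$. It contains $\Sigma\cup\mathcal E$ and does not depend on $h$.

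By Lemma \ref{lem:cons}(iii), a fixed closed disk contains $\overline{\mathcal U}$ and the spectra of all the matrices $\bP_\mu\bA_\nu$. We apply Theorem \ref{thm:resolvent} with $\mathcal Z$ equal to that disk minus $\mathcal U$. For $h\le h_0$, the spectrum then lies in $\mathcal U$, and the resolvent is uniformly bounded on $\partial\mathcal U$. Hence, for all $j\ge0$,
\[
\n{Q(\bP_\mu\bA_\nu)^j}_2=\Big\|\frac1{2\pi i}\int_{\partial\mathcal U}Q(z)^j(z\bI-\bP_\mu\bA_\nu)^{-1}\,dz\Big\|_2\lesssim\rho^{jD}.
\]
Using $Q^{\lfloor k/D\rfloor}$ in \eqref{eq:minres} proves (i). Applying (i) to each cycle proves (ii).

For (iii), write $\bA_\nu\bP_\mu=\bN(\bN^{-1}\bA_\nu\bM^{-1}\bC_\mu)\bN^{-1}$. The middle factor represents $A_hC_h$, to which the above applies after the exchange \eqref{eq:exchange}, with the same set $\Sigma$. Finally, $\kappa_2(\bN)\lesssim1$ by Lemma \ref{lem:gram}.
\end{proof}

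\begin{remark}
Many codes scale the basis functions by edge lengths. On our meshes, this changes the preconditioned matrices by a uniformly well-conditioned diagonal similarity, so only the constants $C$ are affected.
\end{remark}

\begin{remark}
As proposed in \cite{EJ}, one can let the errors in $\bA_\nu$ decay at the rate of the discretization error, while keeping those in $\bC_\mu$ at a fixed relative size. For mesh-scale errors, Theorem \ref{thm:gmres} shows that this strategy keeps the iteration count of the standard solver bounded.
\end{remark}

\subsection{Errors that are small only in the energy norm}
Let $\n{u}_H^2:=\n{u}_{-1/2}^2+\n{\dv u}_{-1/2}^2$ be the energy norm, and let $\gamma_{\mathsf C}$ be the discrete inf-sup constant of $\fc$ in this norm. In \cite{EJ}, the form $\fc+\eps$ is called an $(h,\mu)$-perturbation of $\fc$ if
\begin{equation}\label{eq:EJ}
|\eps(v,w)|\le\mu\gamma_{\mathsf C}\n{v}_H\n{w}_H,\qquad v,w\in Y_h^1 .
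\end{equation}
We show that this condition cannot replace Definition \ref{def:pert}, however small $\mu$ is.

\begin{proposition}[Logarithmic stagnation]\label{prop:stall}
Assume the hypotheses of \cite{EJ} with $h$-uniform constants: in the norm $\n{\cdot}_H$, the forms $\fa$, $\fc$ and $[\cdot,\cdot]$ are bounded and satisfy discrete inf-sup conditions (cf.~\cite{BH,BC,NCL}). For every $\mu\in(0,1)$, there is $c_\mu>0$ with the following property. For all small $h$, there are a form $\eps$ satisfying \eqref{eq:EJ} and a right-hand side for which Euclidean GMRES, with the exact matrix $\bA$ and the preconditioner built from $\fc+\eps$, yields
\[
\n{\bP_\mu\br_k}_2\ge\tfrac12\n{\bP_\mu\br_0}_2>0\qquad\text{for all }k\le c_\mu\log(1/h).
\]
\end{proposition}
\begin{proof}
We identify $X_h^1$ with $\IC^N$. The exact product $\bG:=\bP\bA$ satisfies $\n{\bG}_H\le R$, with $R$ independent of $h$.

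\emph{Step 1: comparison of norms.} For $u=\Pi_Xw$ with $w\in Z^1\setminus\{0\}$ fixed, Lemma \ref{lem:proj} gives $\n{u}_H\gtrsim\n{u}_0$ for small $h$. On the other hand, choose $\gtrsim h^{-2}$ hat functions with non-overlapping supports. For $u=\curl\varphi$ with $\varphi$ in their span, \eqref{eq:basic} and interpolation give
\[
\n{u}_H\lesssim\n{\varphi}_0^{1/2}\n{u}_0^{1/2}\lesssim h^{1/2}\n{u}_0 .
\]
Rescale $\n{\cdot}_H$ so that $\max\n{\bu}_H/\n{\bu}_2=1$, and let $\bq_0$ be a maximizer with $\n{\bq_0}_H=\n{\bq_0}_2=1$. Diagonalize the two inner products simultaneously. By the min-max principle, there are $\Lambda\gtrsim h^{-1/2}$ and a subspace $S$ of dimension $\gtrsim h^{-2}$ such that
\begin{equation}\label{eq:S}
|(\bu,\bz)_H|\le\Lambda^{-1}\n{\bu}_2\n{\bz}_H,\qquad\bu\in\IC^N,\quad\bz\in S .
\end{equation}

\emph{Step 2: construction.} Orthogonality now refers to $(\cdot,\cdot)_H$. Let $\delta\in(0,1]$ and $2k<\dim S$. For $j=0,\dots,k-1$, choose a unit vector $\bz_{j+1}\in S$ orthogonal to $\bq_0,\dots,\bq_j$, to $\bG\bq_j$, and to $\bz_1,\dots,\bz_j$. Define $\bq_{j+1}$ by orthonormalization:
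\[
\bG\bq_j+\delta\bz_{j+1}=\sum_{i=0}^{j+1}t_{ij}\bq_i,\qquad t_{j+1,j}>0 .
\]
The matrix $\bE:=\delta\sum_{j<k}(\cdot,\bq_j)_H\,\bz_{j+1}$ has $\n{\bE}_H\le\delta$, and the $\bq_j$ are the Arnoldi vectors of $\bG+\bE$. We have
\[
|t_{ij}|\le R+1,\qquad t_{j+1,j}\,(\bq_{j+1},\bz_{j+1})_H=\delta,\qquad(\bq_j,\bz_i)_H=0\quad\text{for }i>j .
\]
In particular, $t_{j+1,j}\ge\delta$ and $(\bq_j,\bz_j)_H\ge\delta/(R+1)$. Set $b:=1+(R+1)/\delta$, and write $\bq_j=P_j(\bG+\bE)\bq_0$ with $\deg P_j=j$. The Arnoldi recursion at $z=0$ gives $\sum_{j\le k}|P_j(0)|\le b^k$.

\emph{Step 3: stagnation.} Start GMRES for $\bG+\bE$ with residual $\bq_0$. Its $k$-th residual is $\mathbf s=\sum_{j\le k}s_j\bq_j$, with $\sum_js_jP_j(0)=1$ and $\n{\mathbf s}_2\le1$. Testing with $\bz_i$ and using \eqref{eq:S}, we find
\[
|s_i|\le(b-1)\Big(\Lambda^{-1}+\sum_{j>i}|s_j|\Big),\qquad1\le i\le k .
\]
By backward induction, $\sum_{j\ge1}|s_j|\le b^k/\Lambda$. Hence $|1-s_0|\le b^{2k}/\Lambda$. Take the largest $k$ with $2b^{2k}\le\Lambda$ and $2k<\dim S$, so that $k\gtrsim\log(1/h)/\log b$ for small $h$. Then $\n{\mathbf s}_2\ge\n{\mathbf s}_H\ge|s_0|\ge\frac12$. Earlier residuals are no smaller.

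Finally, let $E$ be the operator on $X_h^1$ with matrix $\bE$, and set $\eps(v,w):=[EA_h^{-1}v,w]$. The form $\fc+\eps$ yields $\bP_\mu\bA=\bG+\bE$. By the uniform stability assumed, \eqref{eq:EJ} holds if $\delta$ is a small $h$-independent multiple of $\mu$. Then $\bP_\mu$ is invertible, so $\bq_0=\bP_\mu\br_0$ for some right-hand side.
\end{proof}

\section{Conclusion}\label{sec:concl}
On Lipschitz polyhedra with connected boundary, at non-resonant wavenumbers and for fine quasi-uniform meshes, the Calder\'on-preconditioned EFIE has a bounded Euclidean condition number. Standard GMRES solves it to a given tolerance in a bounded number of steps. Neither a weighted inner product nor a field-of-values assumption is needed, and both matrices may carry mesh-scale errors of fixed relative size.

Three questions are left open. First, the transfer to $L^2$ in Theorem \ref{thm:scalar} uses a global inverse inequality, so graded meshes are not covered. Second, $C$ and $h_0$ come from a compactness argument and are not explicit in the wavenumber. Third, Definition \ref{def:pert} covers neither inexact solves with the pairing matrices nor far-field compression at a tolerance independent of $h$. By Proposition \ref{prop:stall}, a mesh-independent Euclidean theory for such errors must use more than their size in the energy norm.

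\end{document}
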